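# A corrected oracle theorem for generalized functional feature regression, with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhong et al. (2025) state an oracle theorem for a penalized estimator that fits principal component scores jointly with an additive multiple index model. We show that the theorem cannot be proved as printed. Its rate fails in a model satisfying its conditions, and its normal limit cannot hold for any positive definite normalizing matrix. We then prove a corrected version. It restricts the link and component functions to a Hölder ball, and assumes quantitative identifiability, a dense regular design and subexponential response errors. We obtain selection consistency and convergence rates. When the curves receive enough weight in the objective, these rates imply the claimed ones, with function errors measured under the laws of the true arguments. Under further smoothness, moment and rate conditions, normality holds in tangent coordinates after a shift caused by the estimated scores. An example shows that this shift cannot be dropped.

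**Key words and phrases:** Additive index model, Functional principal component analysis, Group-SCAD penalty, Identifiability, Oracle property.

## 1. Introduction

Regression on a densely recorded curve often begins by compressing the curve to a vector of functional principal component scores. The theory must then account for errors in both the scores and the fitted regression. For scores computed from the curves alone, this has been done by Li et al. (2010) and Wong et al. (2019), among others. For observed covariates, Horowitz and Mammen (2007) obtained optimal rates in additive models with an unknown link.

Zhong et al. (2025) let the response take part in estimating the scores, and select the relevant scores with a group penalty. Their Theorem 1 asserts sparsity, convergence rates and asymptotic normality. We call it the *original theorem*, and use the wording and the labels (C1), (C1') and (A1)–(A9) of the accepted preprint. Its proof, the only one we know of, is in a supplement that we have not seen, so we cannot compare the two arguments line by line.

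Our aim was a simpler proof of that theorem at full strength. **This aim cannot be met, because the theorem is false as printed** (Proposition 1). We prove corrected forms of all three assertions, with additional assumptions and a modified parameter space. No result of the original paper is used.

Three observations keep the proof short. First, the curve-fitting criterion grows quadratically around its minimizer, so the supervised scores can be replaced by scores that do not involve the response. Second, the latter are controlled by smoothing each curve separately and applying one eigenvector inequality, with no empirical process theory. Third, the penalty is absorbed directly into the basic inequality, so no unpenalized regression estimator has to be studied. Sparsity and normality then follow by differentiating along explicit feasible paths.

The ingredients have precedents. The eigenvector argument is that of Yu et al. (2015), and the growth bound uses the known curvature of fixed-rank matrices (Wei et al., 2016). The entropy argument and our normalization follow Horowitz and Mammen (2007). The sparsity argument goes back to Fan and Li (2001); see Zhang and Zhang (2012) for global solutions. The paths used for normality adapt Shen (1997). Yuan (2011) studied identifiability of additive index models. The effect of estimated components on limiting variances is known from Li et al. (2010) and Li et al. (2025).

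Section 2 defines the model and estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1 Model

The subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ has a $p$-variate curve
$$Z_i(t)=\mu(t)+\sum_{k=1}^K u_{ik}\phi_k(t)+e_i(t),\qquad t\in[0,1],$$
observed at $t_{i1},\dots,t_{in_i}$. Put $N=\sum_i n_i$. The scores $u_{ik}$ are independent with mean zero and variance one, and $\int\phi_k^\top\phi_l=\lambda_k1\{k=l\}$.

The response is $Y_i=f_0(u_i)+\epsilon_i$, where $f_0=f_{\theta_0}$ and
$$f_\theta(u)=g\Big\{\sum_{j=1}^d\psi_j(h_j^\top u)\Big\},\qquad \theta=(H,\eta),\quad \eta=(\psi_1,\dots,\psi_d,g).$$
The matrix $H$ has rows $h_j^\top$. We split it as $(H_1,H_2)$, so that $H_0=(H_{1,0},0)$ has $s_0$ nonzero, or *active*, columns. The integers $p$ and $d$ are fixed, while $K$ and $s_0$ may grow with $n$.

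Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the $L^2(P)$ norm. The positive constants $c,C$ do not depend on $n$.

### 2.2 Estimation

Zhong et al. (2025) maximize
$$L(\theta,U)-\mathrm{pen}(H)-(wN/n)\,Q \tag{2.1}$$
over $\theta$, the scores $U$, and $\mu,\phi_k$ with coordinates in a spline space of dimension $k_n$. Here $w=\min_i n_i^{-v}$ with $v>0$, and
$$L=\frac1n\sum_i\ell\{f_\theta(u_i),Y_i\},\qquad Q=\frac1N\sum_{i,j}\Big\|Z_i(t_{ij})-\mu(t_{ij})-\sum_ku_{ik}\phi_k(t_{ij})\Big\|^2,$$
with $\partial\ell(x,y)/\partial x=(y-x)/V(x)$. The penalty is $\mathrm{pen}(H)=\sum_kp_\lambda(\|H_{\cdot k}\|)$. The SCAD function $p_\lambda(t)$ is nondecreasing, equals $\lambda t$ for $t\le\lambda$, and equals $(a_0+1)\lambda^2/2$ for $t\ge a_0\lambda$.

We keep the original constraints on the curve fit: $\sum_in_iu_i=0$, $\sum_in_iu_iu_i^\top=NI_K$, and the fitted $\phi_k$ are orthogonal with nonincreasing norms. The original paper also requires $\|H\|=1$ with orthogonal rows, and standardizes the $\psi_j$ empirically. We replace these requirements on $\theta$ as follows.

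Fix $r\ge2$, a radius $M$, compact intervals $I_1\subset I$ symmetric about zero, and a compact interval $J$ on which $V$ is positive and Lipschitz. Let $\mathcal E$ be the convex set of all $\eta$ such that

- each component has Hölder norm of order $r$ at most $M$ on $\mathbb R$ and is constant on each side of $I$;
- $g(\mathbb R)\subset J$, and $\int_{I_1}\psi_j=0$ for every $j$.

With $\langle\eta,\chi\rangle=\sum_{j\le d}\int_{I_1}\eta_j\chi_j$, put
$$\Theta=\{(H,\eta):HH^\top=I_d/d,\ \eta\in\mathcal E,\ \langle\eta,\eta\rangle=1\}.$$
This constraint on $H$ is the one that the original algorithm enforces. Let $\mathcal E_n$ and $\Theta_n$ be the subsets whose functions are splines with $\tilde k_n$ knots in $I$.

All splines have equally spaced knots and a fixed degree at least $r$. With $k$ knots, the local quasi-interpolant has uniform error $O(k^{-r})$ on a Hölder ball and increases Hölder norms by at most a factor $C_r$. Both facts follow from the local approximation bounds in Schumaker (2007, Chapter 6).

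Call $\eta\in\mathcal E$ *interior* if it still qualifies when $M$ is replaced by $M/(4C_r)$, and $I,J$ by fixed compact subintervals of their interiors. For large $\tilde k_n$, its recentred quasi-interpolant lies in $\mathcal E_n$, has Hölder norms at most $M/2$, and is uniformly within $C\tilde k_n^{-r}$ of $\eta$.

Let $(\hat\theta,\hat U)$ come from a global maximizer of (2.1) with $\theta\in\Theta_n$, ties being broken symmetrically in the subjects. Let $\tilde U$ be the *unsupervised* scores, obtained by minimizing $Q$ alone.

The objective does not determine the signs of the score columns. It is also unchanged by a *relabelling*, which permutes the indices, replaces $(h_j,\psi_j)$ by $(-h_j,\psi_j(-\,\cdot))$, or replaces $(\psi,g)$ by $(-\psi,g(-\,\cdot))$. Errors always refer to the signs and relabelling closest to the truth.

## 3. Theoretical properties

Let $m$ be the common order of the $n_i$, let $c_0$ be the eigenvalue exponent in (B1) below, and put
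$$\rho_n=k_n^{-r}+\sqrt{K/m}+k_n/\sqrt{Km}+n^{-1/2}.$$
Under (C1') and (A1)–(A7) with $s_0=o(n^{1/8})$, the original theorem claims that $P(\hat H_2=0)\to1$, that
$$\|\hat u_i-u_i\|=O_p(K^{c_0+3}\rho_n), \tag{3.1}$$
and that the errors of $\hat H_1$, $\hat g$ and $\hat\psi$ are
$$O_p\Big\{\sqrt{(\tilde k_n+s_0)/n}+\tilde k_n^{-r}+K^{c_0+3}\rho_n\Big\}. \tag{3.2}$$
Under (A8) and (A9), the latter saying that a certain matrix $\Sigma$ is positive definite, it also claims
$$\sqrt n\,a_n^\top\Sigma^{1/2}\mathrm{vec}(\hat H_1-H_{1,0})\to N(0,1)\quad\text{for all unit }a_n\in\mathbb R^{s_0d}. \tag{3.3}$$

**Proposition 1.** *(a) No estimator attains (3.2) in every model satisfying (C1) and (A1)–(A7), even with $K=s_0=d=2$. (b) If $\|\hat H\|=\|H_0\|=1$, as (C1) and (C1') require, then (3.3) fails for every positive definite $\Sigma$.*

For the corrected theorem, write $X_j=h_{j0}^\top u$ for $j\le d$ and $X_{d+1}=\sum_j\psi_{j0}(X_j)$. These are the true arguments of the $d+1$ unknown functions. For a matrix $A$ and functions $\chi=(\chi_1,\dots,\chi_{d+1})$, define
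$$\|(A,\chi)\|_*=\|A\|+\sum_{j\le d+1}\|\chi_j(X_j)\|_2 .$$
Our rates are
$$\tau_n=K^{2c_0+2}m^{v-1},\qquad \delta_n=n^{-r/(2r+1)}+\tilde k_n^{-r}+K^{c_0+2}\rho_n+\sqrt{\tau_n}.$$
We impose the following conditions.

**(B1)** The coordinates of $\mu$ and $\phi_k$ have Hölder norms of order $r$ at most $C$. Also $\theta_0\in\Theta$ and $\eta_0$ is interior. For some $c_0>1$, $\lambda_k-\lambda_{k+1}\ge ck^{-c_0-1}$ for $k\le K$, where $\lambda_{K+1}=0$.

**(B2)** The design is independent of the scores, and $m\le n_i\le Cm$. Given the design and scores, the measurement errors are centred, uncorrelated over time and of bounded variance. With probability tending to one, $c\int s^2\le n_i^{-1}\sum_js(t_{ij})^2\le C\int s^2$ for all $i$ and all $s$ in the spline space for the curves.

**(B3)** $Eu_{ik}^4\le C$. Given the $\sigma$-field $\mathcal X$ of all scores, times and measurement errors, $\epsilon_i$ has mean zero and variance $V\{f_0(u_i)\}$, and $E(e^{c|\epsilon_i|}\mid\mathcal X)\le C$.

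Condition (B1) corresponds to (A1) and (A4). Condition (B2) specifies the sampling scheme, which the original conditions leave open; its last part holds for regular grids with $m/k_n\to\infty$. The tail condition in (B3) allows Bernoulli, Poisson and normal responses.

**Lemma 1.** *Under (B1)–(B3), if $\delta_n\to0$, then*
$$\frac1n\sum_i\|\tilde u_i-u_i\|^2=O_p(K^{2c_0+4}\rho_n^2),\qquad \frac1n\sum_i\|\hat u_i-\tilde u_i\|^2=O_p(\tau_n^2).$$

### Main results

The tangent space to the constraints on $H$, restricted to the active columns, is
$$\mathcal T=\{A=(A_1,0):AH_0^\top+H_0A^\top=0\}.$$
Put $T_\theta=\sum_j\psi_j(h_j^\top u)$. The derivative of $f_\theta$ in the direction $\zeta=(A,\chi)$, where $A$ has rows $a_j^\top$, is
$$\dot f_\theta[\zeta](u)=\chi_{d+1}(T_\theta)+g'(T_\theta)\sum_{j\le d}\{\chi_j(h_j^\top u)+\psi_j'(h_j^\top u)\,a_j^\top u\}.$$
Of the next four conditions, the theorem uses the last two only for normality.

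**(B4)** Every $\theta\in\Theta$ satisfies $\|\theta-\theta_0\|_*\le C\|f_\theta-f_0\|_2$ after some relabelling.

**(B5)** $\delta_n\ll\lambda\ll\min_{k\le s_0}\|H_{0,\cdot k}\|$.

**(B6)** $Ee^{c|u_{ik}|}\le C$. The densities of $X_1,\dots,X_{d+1}$ are at most $C$, and those of $X_1,\dots,X_d$ are at least $c$ on $I_1$.

**(B7)** For every unit $A\in\mathcal T$ there is a $\chi_A$ such that $\eta_0\pm c\chi_A$ are interior, $\langle\chi_A,\eta_0\rangle=0$, and $R_A=\dot f_0[A,\chi_A]/V(f_0)$ satisfies $E(R_A\dot f_0[0,\chi])=0$ whenever $\|(0,\chi)\|_*<\infty$. The matrix $\Sigma$ below has eigenvalues at least $c$.

Thus $\chi_A$ is a least favourable direction. Since $V(f_0)R_A$ is a projection residual, $R_A$ extends linearly in $A$. Fix an orthonormal basis of $\mathcal T$. Let $R$ be the vector of the corresponding $R_A$, and let $\hat\beta$ hold the coordinates of the projection of $\hat H-H_0$ on $\mathcal T$. Set
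$$\Sigma=E(\epsilon^2RR^\top),\qquad b_n=\Sigma^{-1}\frac1n\sum_iR(u_i)\,\nabla f_0(u_i)^\top(\tilde u_i-u_i).$$

**Theorem 1.** *For the estimator of Section 2.2, under (B1)–(B5):*

*(i) Sparsity: with probability tending to one, $\hat H_2=0$ and every column of $\hat H_1$ is nonzero.*

*(ii) Convergence rates: $\|\hat u_i-u_i\|=O_p(K^{c_0+2}\rho_n+\tau_n)$ for each $i$, and $\|\hat\theta-\theta_0\|_*=O_p(\delta_n)$.*

*(iii) Normality: if also (B6) and (B7) hold and $\delta_n=O(n^{-3/8-c})$ for some $c>0$, then for all nonrandom unit vectors $a_n$,*
$$\sqrt n\,a_n^\top\Sigma^{1/2}(\hat\beta+b_n)=\frac1{\sqrt n}\sum_i\epsilon_i\,a_n^\top\Sigma^{-1/2}R(u_i)+o_p(1)\to N(0,1).$$
*The component of $\hat H-H_0$ orthogonal to $\mathcal T$ is $o_p(n^{-1/2})$.*

**Remark 1.** Suppose that $m^v=O(k_n^2)$ or $m^{1-v}\ge cn$. Then $\sqrt{\tau_n}=O(K^{c_0+2}\rho_n)$. Since $n^{-r/(2r+1)}\le\sqrt{\tilde k_n/n}+\tilde k_n^{-r}$, the original tuning condition (A7) implies (B5). Part (ii) then gives (3.1), and (3.2) in the norm $\|\cdot\|_*$, with $K^{c_0+2}$ in place of $K^{c_0+3}$. The rate condition in (iii) holds whenever $\delta_n$ has the optimal order $n^{-r/(2r+1)}$.

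**Remark 2.** Condition (B4) is the main addition, and Proposition 1(a) shows that some identifiability condition is needed. It excludes $d=1$, where only $g\circ\psi_1$ is determined. For a fixed true regression and arbitrary $K$, the next result derives (B4) from qualitative conditions. Its condition (c) is the compactness assumption of Breiman and Friedman (1985).

**Proposition 2.** *Let $s_0$, $H_{1,0}$, $\eta_0$ and the law of the active scores be fixed. Assume (B6), that the active scores are bounded, that all scores have densities at most $C$, and that $g_0'\ne0$ on the support of $X_{d+1}$. Then (B4) holds if, in the model with the active scores only:*

*(a) $f_\theta=f_0$ almost surely implies $\|\theta-\theta_0\|_*=0$ after relabelling, and $E(\nabla f_0\nabla f_0^\top)$ has rank $d$;*

*(b) zero is the only square-integrable solution of $\dot f_0[A,\chi]=0$ with $A\in\mathcal T$, $\langle\chi,\eta_0\rangle=0$ and $\int_{I_1}\chi_j=0$ for $j\le d$;*

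*(c) the operators $\varphi\mapsto E\{\varphi(X_l)\mid X_j\}$, $j\ne l$, are compact between the corresponding $L^2$ spaces.*

## 4. Illustrations of the theoretical results

**Example 1.** Take $p=1$ and $K=s_0=d=r=2$. The scores are uniform on $[-\sqrt3,\sqrt3]$. The curves
$$Z_i(t)=\sqrt6\,t\,u_{i1}+(2-3t)\,u_{i2}$$
are observed without noise on a common regular grid, so $(\lambda_1,\lambda_2)=(2,1)$. Let $m\asymp n^{5/3}$, $k_n\asymp n^{1/3}$, $\tilde k_n\asymp n^{1/5}$ and $\lambda=1/\log n$. Then $\rho_n\asymp n^{-1/2}$.

Let $V=1$, let the $\epsilon_i$ be independent standard normal variables, and take $H_0=I_2/\sqrt2$. On neighbourhoods of the relevant supports, put
$$\psi_{10}(x)=\gamma x,\qquad \psi_{20}(y)=\gamma(y^2-1/3),\qquad g_0(t)=t,$$
and flatten these functions smoothly outside. Take $I_1=[-1,1]$, choose $\gamma>0$ so that $\langle\eta_0,\eta_0\rangle=1$, and take $M,I,J$ large.

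**Proposition 3.** *Example 1 satisfies (B1)–(B7) for $0<v<1$. For the estimator of Section 2.2:*

*(a) if $v=2/5$, then $\sqrt n\,\Sigma^{1/2}\hat\beta\to N(0,1+4\gamma^2)$;*

*(b) if $0.7<v<1$, then (3.1) fails.*

So the conditions are compatible, and the shift $b_n$ matters even for noiseless curves. The score rate also has to depend on the weight $w$.

## 5. Concluding Remarks

The original theorem needs an identifiability condition and a limit law that respects the constraints on $H$. For the estimator studied here, the weight $w$ and the estimated eigenbasis also enter the conclusions. We have neither proved nor refuted the sparsity assertion under the original conditions alone. We do not claim that the term $\sqrt{\tau_n}$ is sharp. When the true regression changes with $n$, (B4) remains an assumption.

## Supplementary Material

### S1. Proof of Proposition 1

(a) Use the curves and tuning sequences of Example 1, with $Y=u_1+\epsilon$. For $0<\alpha<\pi/2$, take $g(t)=t$ and
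$$H=\frac1{\sqrt2}\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix},\qquad \psi_1(x)=\sqrt2\,x\cos\alpha,\qquad \psi_2(x)=\sqrt2\,x\sin\alpha .$$
Every $\alpha$ gives $f_\theta(u)=u_1$ and satisfies the normalization (C1). The functions are linear, $\ell$ is quadratic, the curves are bounded and the eigenvalues are distinct, so (A1)–(A4) hold. The tuning sequences satisfy (A5)–(A7), and the rate in (3.2) tends to zero. The law of the data does not depend on $\alpha$, so (3.2) would make one estimator converge to every one of these matrices.

(b) Take $a_n$ to be a positive multiple of $\Sigma^{-1/2}\mathrm{vec}(H_{1,0})$. The statistic in (3.3) is then a positive multiple of $\mathrm{tr}(H_{1,0}^\top\hat H_1)-1$. By the Cauchy–Schwarz inequality it is never positive. ∎

### S2. Notation and two auxiliary lemmas

Write $P_n$ for the average over subjects, $\|x\|_n^2=P_n\|x\|^2$, and drop the subscript from $\delta_n,\tau_n,\rho_n$. "With high probability" means with probability tending to one. The definition of $\delta$, together with $\delta\to0$, gives
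$$K=o(n^{1/6}),\qquad \delta^{-1/r}+K\log n\le Cn\delta^2. \tag{S.1}$$
With high probability all $\|u_i\|$ and $\|\tilde u_i\|$ are at most $n$. The matrix $P_n(1+|\epsilon|)^2uu^\top$ has a mean of bounded operator norm and total variance $O(K^2/n)$. Hence
$$\sup_{\|A\|\le1}\|(1+|\epsilon|)Au\|_n=O_p(1). \tag{S.2}$$

In S2–S4, a *direction* $\zeta=(A,\chi)$ has $\|A\|\le C$, and its functions have Hölder norms at most $C$ and are constant on each side of $I$. Put $R_{\theta,\zeta}=\dot f_\theta[\zeta]/V(f_\theta)$. Every univariate function in this expression is bounded and Lipschitz, so
$$|R_{\theta,\zeta}(u)|\le C(1+\|Au\|),\qquad |R_{\theta,\zeta}(u^*)-R_{\theta,\zeta}(u)|\le C(1+\|Au\|)\|u^*-u\|. \tag{S.3}$$
Define
$$D_0(\zeta)=\|A\|+\|Au\|+\sum_j|\chi_j(X_j)|,\qquad D(\zeta)=D_0(\zeta)+\sum_j|\chi_j'(X_j)|.$$
Expanding $\psi_j$ at $X_j$ and $g$ at $X_{d+1}$ gives, for $\theta\in\Theta$,
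$$|f_\theta-f_0-\dot f_0[\theta-\theta_0]|\le C\,D_0(\theta-\theta_0)\,D(\theta-\theta_0). \tag{S.4}$$

A Hölder ball of order $q$ on an interval has uniform entropy $O(s^{-1/q})$ at scale $s$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Thus, in the metric $n\|H-H^*\|+\|\eta-\eta^*\|_\infty$, the covering numbers of $\Theta$ satisfy
$$\log\mathcal N(s)\le C\{s^{-1/q}+K\log(n/s)\},\qquad 0<s\le1, \tag{S.5}$$
with $q=r$. For pairs $(\theta,\zeta)$, add the same distance between the directions and the term $\|\eta'-\eta^{*\prime}\|_\infty$; then (S.5) holds with $q=1$. For $\|u\|\le n$, the values $f_\theta(u)$ and $R_{\theta,\zeta}(u)$ are Lipschitz in these metrics, with constants $C$ and $C(1+\|Au\|)$.

**Lemma S1.** *Let $x_1(\cdot),\dots,x_n(\cdot)$ be processes on a metric space satisfying (S.5) with $q\ge1$. Suppose they are independent given some $\sigma$-field, with conditional expectation $\bar E$. Suppose that, uniformly in $a,b$,*
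$$\|x(a)-x(b)\|_n\le O_p(1)\,\mathrm{dist}(a,b),\qquad \|x(a)\|_n^2+\bar E\|x(a)\|_n^2=O_p(t^2),$$
*where $1/n\le t\le1$. Then*
$$\sup_a|P_n\{x(a)-\bar Ex(a)\}|=O_p\big[n^{-1/2}\{t^{1-1/(2q)}+t\sqrt{K\log n}\}\big].$$

*Proof.* Let $\sigma_i$ be independent random signs. Once $nz^2\ge8\sup\bar E\|x\|_n^2$, symmetrization bounds the conditional probability that the supremum exceeds $z$ by $4\bar P(\sup|P_n\sigma x|>z/4)$. Dudley's inequality gives
$$E_\sigma\sup|P_n\sigma x|\le Cn^{-1/2}\int_0^{\sup\|x\|_n}\sqrt{1+\log\mathcal N(s,\|\cdot\|_n)}\,ds .$$
These are Lemma 2.3.7 and Corollary 2.2.8 of van der Vaart and Wellner (1996). Insert (S.5). ∎

**Lemma S2.** *Under (B6), let $n^{-1/2}\le t\le1$. Uniformly over directions with $\|\zeta\|_*\le t$, we have $\|D_0(\zeta)\|_2\le2t$, $\|D(\zeta)\|_2\le Ct^{1/3}$ and $\|D(\zeta)\|_n=O_p(t^{1/3})$.*

*Proof.* The first bound is immediate. Let $\chi^{[s]}$ be a component $\chi$ truncated to $[-s,s]$. Integration by parts gives
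$$\int\chi'^2\,1\{|\chi|\le s\}=-\int\chi''\chi^{[s]}\le Cs .$$
The density bound and Chebyshev's inequality now give $E\chi'(X_j)^2\le C(s+t^2/s^2)$. Take $s=t^{2/3}$.

The function $\chi^2+\chi'^2$ has bounded total variation. Its empirical and population means therefore differ by at most a constant times the Kolmogorov–Smirnov distance for $X_j$, which is $O_p(n^{-1/2})$. Use (S.2) for the term $\|Au\|$. ∎

### S3. Proof of Lemma 1

Put $\kappa=K^{c_0+1}$ and $\omega_i=\sqrt{n_i/N}$. Store $n$ spline curves as a matrix whose $i$th row is $\omega_i$ times their coefficients in an orthonormal basis. Weight the rows of score matrices in the same way, so that their Frobenius norms are equivalent to $\|\cdot\|_n$.

A feasible fit is $F=\omega\alpha^\top+U\Gamma$, with $U^\top\omega=0$, $U^\top U=I_K$, and $\Gamma\Gamma^\top$ diagonal and nonincreasing. By the singular value decomposition, $F$ is feasible exactly when $F_c=(I_n-\omega\omega^\top)F$ has rank at most $K$. Let $F^\circ$ hold the separate least-squares spline fits of the curves. By (B2), with high probability
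$$Q(F)=\|F^\circ-F\|_G^2+\text{constant},$$
for an inner-product norm $\|\cdot\|_G$ equivalent to the Frobenius norm.

*Step 1: an eigenvector inequality.* Let $S=U\Lambda U^\top$ and $S^*=U^*\Lambda^*U^{*\top}$, where $U,U^*$ have $K$ orthonormal columns and the diagonal entries are nonnegative and nonincreasing. Suppose the entries of $\Lambda$ are at least $c/\kappa$ from each other and from zero. Choose signs so that $U_{\cdot k}^\top U^*_{\cdot k}\ge0$. Then
$$\|(S-\Lambda_{kk}I_n)U^*_{\cdot k}\|^2\ge(c/\kappa)^2\{1-(U_{\cdot k}^\top U^*_{\cdot k})^2\}\ge(c/\kappa)^2\|U^*_{\cdot k}-U_{\cdot k}\|^2/2 .$$
Also $SU^*-U^*\Lambda=(S-S^*)U^*+U^*(\Lambda^*-\Lambda)$, and $\|\Lambda^*-\Lambda\|\le\|S^*-S\|$ by the Hoffman–Wielandt inequality. Summing over $k$ gives
$$\|U^*-U\|\le C\kappa\|S^*-S\|. \tag{S.6}$$

*Step 2: the unsupervised scores.* Let $F^*$ hold the quasi-interpolants of the noiseless curves. It is feasible by linearity. Given the design, the projected noise contributes $O(k_n/m)$ to the mean of $\|F^\circ-F^*\|_G^2$, and the approximation error contributes $O(Kk_n^{-2r})$. The arithmetic–geometric mean inequality gives $\sqrt{k_n/m}\le\rho$. As the unsupervised fit $\tilde F$ minimizes $Q$,
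$$\|F^\circ-\tilde F\|+\|\tilde F-F^*\|=O_p(K\rho). \tag{S.7}$$

Let $U_0$ be the true score matrix. By (B3), $\|U_0^\top U_0-I_K\|+\|U_0^\top\omega\|=O_p(K/\sqrt n)$. Centring and whitening $U_0$ therefore gives an orthonormal $\bar U$ with $\|\bar U-U_0\|=O_p(K\rho)$. The Gram matrix of the approximated $\phi_k$ is within $C\sqrt Kk_n^{-r}$ of $\Lambda=\mathrm{diag}(\lambda_k)$, and $\lambda_1\le C$. With (S.7), this yields
$$\|\tilde F_c\tilde F_c^\top-\bar U\Lambda\bar U^\top\|=O_p(K\rho)=o_p(1/\kappa).$$
Now (S.6) gives $\|\tilde U-U_0\|=O_p(\kappa K\rho)$, which is the first claim.

The leading $K$ eigenvalues of $\tilde F_c\tilde F_c^\top$ inherit gaps of order at least $1/\kappa$. So, with high probability, every feasible $F$ satisfies, for suitable signs,
$$\|U-\tilde U\|\le C\kappa\|\Delta\|,\qquad \Delta=F-\tilde F. \tag{S.8}$$
For $\|\Delta\|\le1$ this follows from (S.6). Otherwise it follows from $\|U-\tilde U\|\le2\sqrt K$.

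*Step 3: quadratic growth.* Let $P_L$ project off the columns of $(\omega,\tilde U)$, and $P_R$ off the rows of $\tilde\Gamma$. The lines through $\tilde F$ in the directions $(I-P_L)\Delta$ and $P_L\Delta(I-P_R)$ are feasible. Hence $F^\circ-\tilde F$ is $G$-orthogonal to both directions. The remaining part of $\Delta$ is
$$P_L\Delta P_R=P_LU\Gamma P_R=P_L(U-\tilde U)\,U^\top\Delta P_R,$$
which has norm at most $C\kappa\|\Delta\|^2$. By (S.7), uniformly in $F$,
$$Q(F)-Q(\tilde F)=\|\Delta\|_G^2-2\langle F^\circ-\tilde F,P_L\Delta P_R\rangle_G\ge\{c-o_p(1)\}\|\Delta\|^2. \tag{S.9}$$

*Step 4: the supervised scores.* Uniformly in $\theta$ and $U$,
$$|L(\theta,U)-L(\theta,\tilde U)|\le C(1+\|\epsilon\|_n)\|U-\tilde U\|. \tag{S.10}$$
Compare the maximizer with $(\hat\theta,\tilde F)$. Since $wN/n\asymp m^{1-v}$, (S.8)–(S.10) give
$$m^{1-v}\kappa^{-2}\|\hat U-\tilde U\|^2\le O_p(1)\|\hat U-\tilde U\|.$$
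Thus $\|\hat U-\tilde U\|=O_p(\tau)$. All errors tend to zero, so the signs used above are with high probability those closest to the truth. ∎

### S4. Proof of Theorem 1

The $\tilde u_i$ are $\mathcal X$-measurable. Lemma 1 and the conditional Markov inequality therefore give $\|(1+|\epsilon|)(\tilde u-u)\|_n=O_p(\delta)$.

**Part (ii).** Put $t=K^{c_0+2}\rho+\tau$. The errors $\|\hat u_i-u_i\|$ are exchangeable, so
$$P(\|\hat u_i-u_i\|>Bt)\le P(\|\hat u-u\|_n^2>Bt^2)+1/B .$$
Lemma 1 now gives the score rate.

Let $\mathcal V$ be a primitive of $1/V$, and write $y=\mathcal V(x)-\mathcal V\{f_0(u)\}$ for $x\in J$. Integrating the quasi-score gives
$$\epsilon y-Cy^2\le\ell(x,Y)-\ell\{f_0(u),Y\}\le\epsilon y-cy^2. \tag{S.11}$$
By (S.1) and (S.5), $\Theta$ has a $\delta$-net with at most $e^{Cn\delta^2}$ points. Let $\theta^*$ be the net point nearest to $\theta$. Take $x=f_\theta(\tilde u)$, and split $y=y_1+y_2$ with $y_1=\mathcal V\{f_{\theta^*}(u)\}-\mathcal V\{f_0(u)\}$. Then
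$$\epsilon y-cy^2\le-\tfrac c2y^2+(\epsilon y_1-\tfrac c4y_1^2)+(\epsilon y_2+\tfrac c2y_2^2).$$

The variable $y_1$ is bounded. By (B3), for a small fixed $s>0$,
$$E\exp\{s(\epsilon y_1-cy_1^2/4)\}\le E\exp(-scy_1^2/8)\le\exp(-c_1Ey_1^2).$$
Markov's inequality and a union bound show that, with high probability, the first bracket has average at most $-c_2Ey_1^2+C\delta^2$ at every net point.

For the second bracket, $|y_2|\le C(\delta+\|\tilde u-u\|)$. Apply Lemma S1 to $\epsilon y_2$, given $\mathcal X$, over pairs $(\theta,\theta^*)$ at distance at most $\delta$, with $q=r$ and $t=\delta$. By (S.1), the average of this bracket is uniformly $O_p(\delta^2)$.

Write $L_0=P_n\ell\{f_0(u),Y\}$ and $\mathcal D(\theta)=\|f_\theta-f_0\|_2^2+\|f_\theta(\tilde u)-f_0(u)\|_n^2$. Since $\|f_\theta-f_{\theta^*}\|_2\le C\delta$, we have shown that, uniformly on $\Theta$,
$$L(\theta,\tilde U)-L_0\le-c\mathcal D(\theta)+O_p(\delta^2).$$

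Let $\theta_n\in\Theta_n$ consist of $H_0$ and the normalized spline approximant of $\eta_0$. At $\theta_n$ we have $\|y\|_n=O_p(\delta)$. So (S.11) and the conditional Chebyshev inequality give $L(\theta_n,\tilde U)-L_0\ge-O_p(\delta^2)$. Compare the maximizer with $(\theta_n,\tilde F)$, using $Q(\hat F)\ge Q(\tilde F)$, (S.10) and $\tau\le\delta^2$. This gives
$$c\mathcal D(\hat\theta)\le\mathrm{pen}(H_0)-\mathrm{pen}(\hat H)+O_p(\delta^2).$$

Let $h_{\min}=\min_{k\le s_0}\|H_{0,\cdot k}\|$. A column contributes positively to the penalty difference only if it is active and its estimate has norm below $a_0\lambda$. Such a column has error at least $h_{\min}/2$. By (B4) and (B5), the difference is therefore at most
$$C(\lambda/h_{\min})^2\|\hat H-H_0\|^2\le o(1)\,\mathcal D(\hat\theta).$$
Hence $\mathcal D(\hat\theta)=O_p(\delta^2)$, and (B4) proves (ii). By Lemma 1, $\xi_i=f_{\hat\theta}(\hat u_i)-f_0(u_i)$ also satisfies $\|\xi\|_n=O_p(\delta)$.

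**Part (i).** Hold the curve fit fixed. The derivative of $L$ at $\hat\theta$ along a path with velocity $\zeta$ is
$$\dot L[\zeta]=P_n(\epsilon-\xi)R_{\hat\theta,\zeta}(\hat u).$$
Uniformly over $\zeta=(A,0)$ with $\|A\|\le1$, this is $O_p(\delta)$. Indeed, (S.2), (S.3) and the Cauchy–Schwarz inequality bound both the $\xi$ term and the cost of replacing $\hat u$ by $u$ by $O_p(\delta)$. Lemma S1 with $q=t=1$ bounds the remaining term $P_n\epsilon R_{\theta,\zeta}(u)$ by $O_p(\sqrt{K\log n/n})=O_p(\delta)$.

The map $\mathcal O(B)=(dBB^\top)^{-1/2}B$ restores the constraint on $H$ and preserves zero columns. Its derivative at $\hat H$ in the direction $B$ is
$$B-\tfrac d2(B\hat H^\top+\hat HB^\top)\hat H. \tag{S.12}$$
By (ii) and (B5), with high probability the active columns of $\hat H$ have norms above $a_0\lambda$ and the others have norms below $\lambda$.

Suppose $z=\|\hat H_2\|>0$, and follow the path $\mathcal O\{(\hat H_1,(1-t)\hat H_2)\}$. Its velocity is $-(0,\hat H_2)+d\hat H_2\hat H_2^\top\hat H$, of norm at most $2z$. The derivative of $L$ is $O_p(\delta)z$, while the derivative of the penalty is at most
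$$-\lambda(1-dz^2)\sum_{k>s_0}\|\hat H_{\cdot k}\|\le-\lambda z/2 .$$
Since $\delta\ll\lambda$, the objective increases, contradicting maximality. This proves (i).

**Part (iii).** Fix a nonrandom unit $A\in\mathcal T$, which may depend on $n$, and put $\zeta_A=(A,\chi_A)$. By independence and (B6), $\|Au\|$ and $R_A$ are uniformly subexponential. Hence $\max_i(|\epsilon_i|+\|Au_i\|)=O_p(\log n)$. Put $t_n=\delta^{1/3}\log^3n$. The rate condition and (S.1) give
$$\delta t_n=o(n^{-1/2}),\qquad \sqrt{t_n}+t_n\sqrt{K\log n}\to0. \tag{S.13}$$

*Step 1: two feasible paths.* Let $\eta^\pm\in\mathcal E_n$ be the approximants of $\eta_0\pm c\chi_A$. Let $\eta^\pm(s)$ have its first $d$ components multiplied by $s$; it lies in $\mathcal E_n$ for $0\le s\le2$. For small $t\ge0$, put
$$H_t=\mathcal O(\hat H\pm tcA),\qquad \eta_t=(1-t)\hat\eta+t\,\eta^\pm(s(t)).$$
The constraint $\langle\eta_t,\eta_t\rangle=1$ reads
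$$2(1-t)s\langle\hat\eta,\eta^\pm\rangle+ts^2\langle\eta^\pm,\eta^\pm\rangle=2-t .$$
It has a smooth solution with $s(0)=1/\langle\hat\eta,\eta^\pm\rangle$, and $s(0)=1+O_p(\delta)$ by (ii), (B6) and (B7).

By convexity both paths lie in $\Theta_n$, and by the proof of (i) the penalty is constant along them. Their velocities $\zeta^\pm$ thus satisfy $\dot L[\zeta^\pm]\le0$. By (ii) and (S.12), they also satisfy $\|\zeta^\pm\mp c\zeta_A\|_*=O_p(\delta)$.

*Step 2: the score equation.* The Lipschitz bounds behind (S.3) give
$$|R_{\theta,\zeta}(u^*)\mp cR_A(u)|\le C(1+\|Au\|)\{\|u^*-u\|+D(\theta-\theta_0)+D(\zeta\mp c\zeta_A)\}.$$
Consider the nonrandom set where $\|\theta-\theta_0\|_*+\|\zeta\mp c\zeta_A\|_*\le\delta\log n$. It contains $(\hat\theta,\zeta^\pm)$ with high probability. On this set, Lemma S2 shows that the left side has empirical norm $O_p(t_n)$ for $u^*=\tilde u$ or $\hat u$, even after multiplication by $\epsilon$. Consequently:

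- $P_n\epsilon\{R_{\hat\theta,\zeta^\pm}(\hat u)-R_{\hat\theta,\zeta^\pm}(\tilde u)\}=O_p(\tau)$, by (S.2), (S.3) and Lemma 1;
- $P_n\epsilon\{R_{\hat\theta,\zeta^\pm}(\tilde u)\mp cR_A(u)\}=o_p(n^{-1/2})$, by Lemma S1 given $\mathcal X$, with $q=1$ and $t=t_n$;
- $P_n\xi\{R_{\hat\theta,\zeta^\pm}(\hat u)\mp cR_A(u)\}=O_p(\delta t_n)$, by the Cauchy–Schwarz inequality.

By (S.13), $0\ge\dot L[\zeta^\pm]=\pm cP_n(\epsilon-\xi)R_A+o_p(n^{-1/2})$. The two signs together give
$$P_n\xi R_A=P_n\epsilon R_A+o_p(n^{-1/2}). \tag{S.14}$$

*Step 3: linearization.* Split $\xi=\{f_{\hat\theta}(\hat u)-f_{\hat\theta}(u)\}+(f_{\hat\theta}-f_0)(u)$. The first part differs from $\nabla f_0(u)^\top(\tilde u-u)$ by at most
$$C\{\|\hat u-u\|^2+D(\hat\theta-\theta_0)\|\hat u-u\|+\|\hat u-\tilde u\|\}.$$
The average of this bound times $|R_A|$ is $O_p(\delta t_n)$.

For the second part, apply Lemma S1 unconditionally to $R_A(f_\theta-f_0)$ on the set $\|\theta-\theta_0\|_*\le\delta\log n$. Its empirical norm is $O_p(t_n)$ by Lemma S2. Its second moment is $O(\delta\log n)=O(t_n^2)$, because $f_\theta$ and $ER_A^4$ are bounded. We may therefore replace its average by its expectation at a cost of $o_p(n^{-1/2})$.

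By (S.4) and Lemma S2, that expectation is $E(R_A\dot f_0[\theta-\theta_0])+O(\delta t_n)$. Here we truncate $R_A$ at $C\log n$; the tail contributes $O(1/n)$.

By (i), $B=\hat H-H_0$ has zero inactive columns. It satisfies $BH_0^\top+H_0B^\top=-BB^\top$, so $B+\frac d2BB^\top H_0\in\mathcal T$. Thus $B$ is within $O_p(\delta^2)=o_p(n^{-1/2})$ of $\mathcal T$.

Let $a$ be the coordinate vector of $A$. The orthogonality in (B7) shows that $E(R_A\dot f_0[\theta-\theta_0])$, evaluated at $\hat\theta$, equals $a^\top\Sigma\hat\beta+O_p(\delta^2)$. Hence (S.14) becomes
$$a^\top\Sigma(\hat\beta+b_n)=P_n\epsilon\,a^\top R+o_p(n^{-1/2}).$$
Take $a$ proportional to $\Sigma^{-1/2}a_n$, which has bounded norm. The variables $\epsilon_ia_n^\top\Sigma^{-1/2}R(u_i)$ have mean zero, variance one and bounded fourth moments. Lyapunov's theorem completes the proof. ∎

### S5. Proof of Proposition 2

Suppose there are parameters $\theta_\nu$, with any numbers of scores, for which $\|f_{\theta_\nu}-f_0\|_2=o(\|\theta_\nu-\theta_0\|_*)$ under every relabelling. We pass to subsequences freely. Write $f_\theta(u)=\Phi_\eta(H_1u_{(1)}+H_2u_{(2)})$, separating the active and inactive scores.

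By the Arzelà–Ascoli theorem, $\eta_\nu\to\eta$ uniformly with first derivatives. Also $H_{1\nu}\to H_1$, and $H_{2\nu}u_{(2)}$ converges in law to some $W$. Then $\Phi_\eta(H_1u_{(1)}+z)=f_0$ on the support of $u_{(1)}$, for every $z$ in the support of $W$.

A unit linear combination of independent variables with densities at most $C$ has density at most $\sqrt2C$ (Rudelson and Vershynin, 2015, Theorem 1.2). If $H_{2\nu}\not\to0$, then $W$ has no atoms, so its support has a limit point $z$, approached along some unit direction $e$. It follows that $e^\top\nabla\Phi_\eta(H_1u_{(1)}+z)=0$. Then $\nabla f_0=H_1^\top\nabla\Phi_\eta(H_1u_{(1)}+z)$ lies almost surely in a space of dimension $d-1$, contrary to (a). Thus $H_{2\nu}\to0$.

By (a), after relabelling, $H_1=H_{1,0}$ and $\eta=\eta_0$ on the supports of the $X_j$. These supports have no isolated points, so the derivatives agree there too. Uniform convergence and bounded fourth moments make the right side of (S.4) $o(\|\theta_\nu-\theta_0\|_*)$ in $L^2$. Therefore
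$$(A_\nu,\chi_\nu)=(\theta_\nu-\theta_0)/\|\theta_\nu-\theta_0\|_*\quad\text{satisfies}\quad\|\dot f_0[A_\nu,\chi_\nu]\|_2\to0 .$$

The term containing $A_{2\nu}u_{(2)}$ is orthogonal to the rest. By the rank condition its norm is at least $c\|A_{2\nu}\|$, so $A_{2\nu}\to0$. The active columns converge to an element $A$ of $\mathcal T$. Hence
$$(\chi_{d+1,\nu}/g_0')(X_{d+1})+\sum_{j\le d}\chi_{j\nu}(X_j)$$
converges in $L^2$. Conditioning on each $X_j$ and using (c) shows that every summand converges along a subsequence. The limit $(A,\chi)$ has norm one, solves $\dot f_0[A,\chi]=0$, and inherits the linearized normalizations in (b). This contradicts (b). ∎

### S6. Proof of Proposition 3

*The conditions.* Conditions (B1)–(B3), (B5) and (B6) are immediate. Write $(x,y)=(X_1,X_2)$. The space $\mathcal T$ is spanned by the unit matrix $A$ with $Au=(y,-x)^\top$, and
$$\dot f_0[aA,\chi]=a\gamma(y-2xy)+\chi_1(x)+\chi_2(y)+\chi_3(X_3).$$
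By symmetry, $xy$ is orthogonal to every square-integrable function of $x$, of $y$, or of $X_3$. So (B7) holds with $\chi_A=(0,-\gamma y,0)$, smoothly flattened. This gives $R=-\gamma u_1u_2$ and $\Sigma=\gamma^2$. For (B4), we check the three conditions of Proposition 2.

For (a), $\nabla f_0=\gamma(1/\sqrt2,u_2)^\top$ spans $\mathbb R^2$ and never vanishes. Suppose $f_\theta=f_0$; then $g'(T_\theta)\ne0$. After relabelling, the indices are $x\cos\alpha+y\sin\alpha$ and $y^*=y\cos\alpha-x\sin\alpha$, with $|\alpha|\le\pi/4$. Differentiation gives
$$\gamma(2y\cos\alpha-\sin\alpha)=g'(T_\theta)\psi_2'(y^*).$$
The left side vanishes on one horizontal line, and the right side on level lines of $y^*$. Hence $\alpha=0$. Then $\psi_2'(y)/\psi_1'(x)=2y$, and the normalization forces $\psi=\pm\psi_0$ on the supports. This also determines $g$ there.

For (b), orthogonality to $xy$ gives $a=0$. On $y>0$, the mixed distributional derivative in $x$ and $y^2$ gives $\chi_3''=0$. So $(\chi_1,\chi_2)$ is a multiple of $\psi_0$ plus constants, and the normalizations force $\chi=0$.

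For (c), $x$ and $y$ are independent, and adjoints of compact operators are compact. It thus suffices to treat $\varphi\mapsto E\{\varphi(W_1+W_2)\mid W_1\}$, where $W_1,W_2$ are $\psi_{10}(x),\psi_{20}(y)$ in either order. Insert the indicator that $W_2$ lies in a compact interval $B$ interior to its support. This changes the operator by at most $P(W_2\notin B)^{1/2}$ in norm. The new operator has a bounded kernel relative to the two laws, because the density of $W_2$ is bounded on $B$ and that of $X_3$ is bounded below on interior compact sets. The operator is therefore a norm limit of Hilbert–Schmidt operators.

*Part (a).* Here $\delta\asymp n^{-2/5}$, so Theorem 1(iii) applies. The $\tilde u_i$ are the standardized sample principal components of $(\sqrt2u_{i1},u_{i2})$. Diagonalizing their $2\times2$ sample covariance shows that $\tilde u_i-u_i$ is affine in $u_i$ with coefficients $O_p(n^{-1/2})$. The coefficient of $u_{i1}$ in its second coordinate is
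$$-\frac{\lambda_1}{\lambda_1-\lambda_2}P_nu_1u_2+o_p(n^{-1/2}).$$
In $b_n$, only this coefficient multiplies a variable with nonzero mean. Hence $b_n=2P_nu_1u_2+o_p(n^{-1/2})$, and
$$\sqrt n\,\Sigma^{1/2}\hat\beta=-\frac1{\sqrt n}\sum_i(\epsilon_i+2\gamma)u_{i1}u_{i2}+o_p(1)\to N(0,1+4\gamma^2).$$

*Part (b).* Here $\tau\asymp n^{-5(1-v)/3}\gg n^{-1/2}\asymp\rho$. Let $z_i$ be the residuals from regressing $\epsilon_i$ on $(1,\hat u_i)$, scaled so that $\|z\|_n=1$. Then $\|z-\epsilon\|_n=o_p(1)$. Replacing $\hat u_{i1}$ by $\hat u_{i1}\cos t+z_i\sin t$ preserves the constraints.

Along this path the derivative of $L$ tends in probability to $\gamma/\sqrt2$, by Theorem 1(ii) and Lemma S2. Because the grid is common and $z$ is orthogonal to $(1,\hat u)$, the derivative of $Q$ is
$$-2\sum_k\Big\{\frac1m\sum_j\hat\phi_1(t_j)\phi_k(t_j)\Big\}P_nz(u_k-\hat u_k).$$
The braces are $O_p(1)$, since (S.9) and (S.10) give $\|\hat F-\tilde F\|=o_p(1)$. Stationarity of (2.1), with $wN/n\asymp1/\tau$, therefore rules out $P_nz(u-\hat u)=o_p(\tau)$.

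If (3.1) held, exchangeability would give $\|\hat u_i-u_i\|\le o(\tau)$ outside a set of $o_p(n)$ subjects. The restriction of $z$ to that set has empirical norm $o_p(1)$, and $\|\hat u-u\|_n=O_p(\tau)$ by Lemma 1. The Cauchy–Schwarz inequality would then give $P_nz(u-\hat u)=o_p(\tau)$, a contradiction. ∎
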